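# Sealed Alerting Protocols: Beyond Quadratic Resistance Against Bribers Who Cannot Wait

Claude

*Autonomous unpublished manuscript*

## Abstract

In the alerting problem of Mouallem, Breidenbach, Eyal and Juels, $n$ rational nodes each stake $\lambda$, and an adversary bribes them not to report an event. These authors show that the optimal bribery resistance is $\Theta(\lambda n^2)$. Hiding the nodes' actions does not improve their simultaneous game, since the adversary can simply pay whenever no alert appears.

We show that the quadratic bound can be exceeded, with the same stake, if actions and rewards stay sealed until the adversary's payments are final. Our protocols let a node *whisper*, which claims the reward but triggers the alert only with some probability. With $K+1$ possible messages, for $K\ge2$ at most polynomial in $n$, the optimal resistance is a budget of $\Theta(K\lambda n^2\log n)$. Below our protocol's threshold, every equilibrium raises the alert with certainty.

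We also determine the limits of this approach over all sealed protocols. If the adversary can defer $D$ tokens until unsealing, where $2\lambda n\le D=o(\lambda n^2)$, the optimal resistance against success probability $q$ is $(1+o(1))\lambda n^2\ln(\lambda n^2/D)/(1-q)$. If she can defer nothing but has an unlimited budget, her expected cost per success can be raised by a factor of $e$, and asymptotically no more. If she can defer $\lambda n(n-1)$, sealing gains nothing, and our protocols retain the quadratic guarantee.

## 1 Introduction

Smart contracts often depend on staked nodes to tell them that something has gone wrong off-chain. Mouallem et al. [1] ask how much it costs to bribe all of these nodes into silence. In their *simultaneous game*, alerters share the stake of silent nodes. A lone alerter earns $\lambda(n-1)$, so silence costs $\lambda n(n-1)$. They also give a nearly matching upper bound: the adversary can pay each node, in exchange for its silence, more than the contract could ever pay it.

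That argument requires the adversary to check silence before she pays. It may seem that she always can, because the absence of an alert shows that everyone was silent. We show that a protocol can prevent this inference.

We study *sealed alerting protocols* (§3). The contract immediately announces whether an alert is raised, but discloses messages and rewards only after a delay. The adversary can pay up to $B$ before this disclosure and up to $D$ after it. The delay and the limit $D$ are our departure from [1]. They describe, for example, an attacker who cannot credibly promise to hold stolen funds in escrow for months. In other respects our adversary is stronger: she may randomize her offers and correlate the nodes' actions.

We start with the *ladder protocol* (§4). Each node names a level, the highest level takes all the stake, and that level sets the probability of an alert. A node can thus win the whole reward while risking a tiny fraction of its bribe. For $D=0$, the resistance grows without bound in the number of levels, even with two nodes.

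We then prove three upper bounds for all sealed protocols (§5), with no symmetry or monotonicity assumption. By duality, any proof of resistance can be written as one Markov chain of deviations per node. We run these chains from the silent profile for independent exponential times and bound how quickly they can raise the alert probability.

The ladder protocol matches the first bound. The *harmonic protocol* (§6) matches the second, and reaches $(1+o(1))\lambda n^2\ln n$ for $D=0$ by adding a single message to the simultaneous game. The *proportional protocol* (§7) matches the third, which concerns expected cost. Our theorems treat the sealed contract as ideal; §8 discusses how it could be built from trusted hardware.

| Adversary | Quantity | Optimum over sealed protocols |
|---|---|---|
| $D=0$ | Budget | Unbounded |
| $D=0$ | Budget, with $K+1$ messages, $2\le K\le n^{O(1)}$ | $\Theta(K\lambda n^2\log n)$ |
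| $2\lambda n\le D=o(\lambda n^2)$ | Budget | $\frac{1+o(1)}{1-q}\lambda n^2\ln\frac{\lambda n^2}{D}$ |
| $D=0$, any $B$ | Expected cost per success | Between $e\lambda n(n-1)$ and $e\lambda n^2$ |
| $D\ge\lambda n(n-1)$ | Expected cost per success | $\lambda n(n-1)$, as in [1] |

*Table 1: Summary of results. Budgets are for a fixed success probability $q\in(0,1)$.*

In summary, we contribute (1) alerting protocols that exceed the quadratic bound against adversaries with limited ability to defer payment, (2) a method for attacking every sealed protocol, and (3) matching bounds in terms of message size, deferred funds, and expected cost.

## 2 Related Work

The Chainlink 2.0 whitepaper [2] proposed quadratic bribery cost, and Mouallem et al. [1] formalized it. We know of no earlier super-quadratic guarantee with constant stake per node. Related work studies rewards for open reporting [3] and challengers' incentives under adversarial ordering [4]. Kelkar et al. [5] study colluders who can penalize defectors. As in [1], our adversary can only pay.

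Secrecy and noise are familiar defenses against vote buying [6, 7] and against the intimidation of whistleblowers [9]. The closest such work is B-privacy [8], which raises the cost of bribery by adding noise to a published tally. There, voters' preferences are given and the winner is reported exactly. We design the rewards together with the noise, and bound all such designs.

Several of our tools come from mechanism design. Dividing an outcome into small probability steps, so that small transfers outweigh large interests, is the idea of Abreu and Matsushima [10]. The ladder unravels as the traveler's dilemma does [11], and we analyze it using the uniform upward deviations of Bergemann, Brooks and Morris [12]. The proportional reward is Tullock's contest [13], and analyzing it by one-step deviations follows Brooks and Du [14].

Our attacks use secret instructions and rewards, as in Rahman and Obara [15]. Reading the dual of a correlated-equilibrium program as a family of Markov chains is classical [16, 17]. Those arguments use the chains' stationary distributions. We use an entire path from the silent profile to stationarity.

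## 3 Model

We describe the participants (§3.1) and our measures of resistance (§3.2).

### 3.1 Participants and Communication

There are $n\ge2$ risk-neutral nodes, each staking $\lambda>0$. As in the main analysis of [1], the operator contributes no funds and we consider the case where an alert is needed. Write

$$P=\lambda n,\qquad \sigma=(n-1)P=\lambda n(n-1).$$

**Definition 1 (Sealed alerting protocol).** A sealed protocol gives each node $i$ a finite message set $A_i$ containing the silent message $0$. For each profile $a\in\prod_iA_i$, it specifies a probability $S(a)$ of raising *no* alert and payouts $x_i(a)\ge0$ with $\sum_ix_i(a)\le P$. Payouts include returned stake. We require $S(\mathbf 0)=1$ and $x_i(\mathbf 0)=\lambda$. The protocol has *size* $K\ge1$ if $|A_i|\le K+1$ for all $i$.

A nonzero message without a valid proof of the event counts as $0$, so there are no false alerts.

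The adversary commits to a randomized strategy. The nodes then play the following finite game.

1. The adversary and the nodes communicate arbitrarily. Each node privately enters a message $a_i$, and obtains no evidence of its content.
2. The contract announces one bit. Using a fresh coin, it announces "no alert" with probability $S(a)$, and "alert" otherwise.
3. The parties communicate again, and the adversary makes irrevocable *prompt* payments.
4. The contract discloses $a$ and distributes the payouts. The adversary then makes *deferred* payments.

All payments are nonnegative. For a *$(B,D)$-adversary*, prompt payments always total at most $B$ and deferred payments at most $D$. Each node maximizes its expected payout plus bribes. An *equilibrium* is a Nash equilibrium among the nodes.

### 3.2 Bribery Resistance

In an equilibrium, let $Q=\mathbb E[S(a)]$ be the probability that the attack succeeds, and let $C$ be the adversary's expected total payment.

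**Definition 2 (Resistance and price).** For $q\in(0,1)$, the *resistance* $R_q(D)$ of a protocol is the infimum of those $B$ for which some $(B,D)$-adversary has an equilibrium with $Q\ge q$. Its *price* is the infimum of $C/Q$ over all $B$, all $(B,0)$-adversaries, and all equilibria with $Q>0$.

Resistance is a probabilistic form of the budget measure in [1, Definition 2]. Price is the ratio bounded in [1, Claim 4]. Both let the adversary select the equilibrium.

Our three protocols are *conservative*: they have a message $\mathsf{Alert}$ such that, if anyone sends it, $S=0$ and its senders split $P$ equally. Honest nodes send $\mathsf{Alert}$. Hence one honest node suffices to raise the alert, and it never loses stake.

**Proposition 1 (Adversaries who can wait).** *In a conservative protocol, $C\ge\sigma Q$ for every adversary and every equilibrium. Against every sealed protocol, some $(0,\sigma)$-adversary has an equilibrium with $Q=1$.*

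*Proof.* Consider each node's deviation to always sending $\mathsf{Alert}$. It never lowers that node's payout. On profiles without $\mathsf{Alert}$, which have probability at least $Q$, the $n$ gains sum to at least $nP-P=\sigma$. Each deviator loses at most its own bribes, so $\sigma Q\le C$.

For the second statement, pay $\lambda(n-1)$ to each node whose disclosed message is $0$. When all nodes are silent, each receives $P$ in total, and no deviation yields more. ∎

**Note 1.** Keeping the messages secret forever would not prevent this attack. The adversary could pay node $i$ unless another node reports a payout below $\lambda$. A node's report does not affect its own bribe, as in Mezzetti's two-stage mechanism [18]. The payouts themselves must therefore be delayed.

All our guarantees use one inequality. Let $\varphi$ be a possibly randomized map on messages, and let $a^i$ be $a$ with $a_i$ replaced by $\varphi(a_i)$. Averaging over the coins of $\varphi$, define

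$$\mathrm{gain}(a)=\sum_i\big(x_i(a^i)-x_i(a)\big),\qquad \mathrm{loss}_i(a)=S(a)-S(a^i),$$

and put $\mathrm{loss}(a)=\max_i\mathrm{loss}_i(a)$.

**Lemma 1 (Hidden deviations).** *Suppose $\mathrm{loss}_i(a)\ge0$ for all $i$ and $a$. In an equilibrium against a $(B,D)$-adversary, let $\beta\le B$ be the random total prompt payment that would follow "no alert". Then*

$$\mathbb E[\mathrm{gain}(a)]\le\mathbb E[\beta\cdot\mathrm{loss}(a)]+D.$$

*Proof.* Fix the random tapes of the adversary and the nodes. They determine $a$, and node $i$'s prompt payments $\beta_i^0$ after "no alert" and $\beta_i^1$ after "alert". Let node $i$ enter $\varphi(a_i)$ and otherwise behave as if it had entered $a_i$. This changes neither $\beta_i^0$ nor $\beta_i^1$. At worst it forfeits its expected deferred payment $D_i$. The equilibrium condition therefore gives

$$\mathbb E[x_i(a^i)-x_i(a)]\le\mathbb E[(\beta_i^0-\beta_i^1)\,\mathrm{loss}_i(a)]+D_i\le\mathbb E[\beta_i^0\,\mathrm{loss}(a)]+D_i.$$

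Sum over $i$. ∎

## 4 Ladder Protocol Example

The messages are $0,1,\dots,K$, where $K$ is $\mathsf{Alert}$ and $1,\dots,K-1$ are whispers. Let $m=\max_ia_i$. The nodes that sent $m$ split $P$ equally, and

$$S(a)=1-m/K.$$

For $K=1$ this is the simultaneous game of [1]. There, promising each node $\lambda(n-1)$ on "no alert" makes silence an equilibrium, so sealing alone does not help. Whispers do.

**Theorem 1.** *In the ladder protocol, let $0<B<K\sigma$. Every equilibrium against a $(B,D)$-adversary satisfies, for each integer $0\le k\le K$,*

$$Q\le1-\frac kK+\frac DB\left[\Big(1-\frac B{K\sigma}\Big)^{-k}-1\right].$$

*In particular, if $D=0$, the alert is raised with probability one.*

*Proof.* For $0\le\ell<K$, let $F_\ell=\Pr[m\le\ell]$ and take $\varphi(b)=\max(b,\ell+1)$. There are two cases.

1. If $m\le\ell$, each deviator takes all of $P$. Then $\mathrm{gain}=\sigma$ and $\mathrm{loss}=(\ell+1-m)/K$.
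2. If $m>\ell$, then $\mathrm{loss}=0$. Any node whose message changes had payout zero, so $\mathrm{gain}\ge0$.

Since $\mathbb E[(\ell+1-m)^+]=\sum_{h\le\ell}F_h$, Lemma 1 gives

$$\sigma F_\ell\le Y_\ell,\qquad\text{where }Y_\ell=D+\frac BK\sum_{h\le\ell}F_h.$$

Thus $Y_\ell-Y_{\ell-1}\le\frac B{K\sigma}Y_\ell$, with $Y_{-1}=D$. It follows that $Y_{k-1}\le D(1-B/(K\sigma))^{-k}$. Finally,

$$Q=\frac1K\sum_{h<K}F_h\le\frac{Y_{k-1}-D}B+\frac{K-k}K.$$

For the last statement, take $k=K$. ∎

With $D=0$, each additional message bit thus roughly doubles the resistance.

**Note 2 (Approximate rationality).** If each node ignores gains of at most $\eta$, Lemma 1 and Theorem 1 hold with $D+n\eta$ in place of $D$. Unbounded resistance is a statement about exact equilibria. With slack, the improvement guaranteed by Theorem 1 is logarithmic in $\sigma/(D+n\eta)$.

## 5 Maximum Bribery Resistance

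Fix any sealed protocol. We express an attack as a linear program (§5.1), evaluate its dual along a path of distributions (§5.2), and derive three bounds (§5.3). These are existence results; we do not claim that the attacks can be found efficiently.

### 5.1 Mediated Attacks

The adversary draws a triple $(a,u,v)$ from a public distribution $y$, where $u,v\in\{0,1,\dots,n\}$ and $0$ means nobody. She tells node $i$ only its instruction $a_i$. She pays $B$ promptly to node $u$ if there is no alert. After disclosure, she pays $D$ to node $v$ if it obeyed.

Obedience, with no other communication, is an equilibrium if for all $i$ and all distinct $b,b'\in A_i$,

$$\sum_{(a,u,v):\,a_i=b}y(a,u,v)\Big[x_i(b',a_{-i})-x_i(a)+B\,\mathbf 1_{u=i}\big(S(b',a_{-i})-S(a)\big)-D\,\mathbf 1_{v=i}\Big]\le0.\tag{1}$$

For $\kappa\ge0$, let $V$ be the maximum of $\mathbb E_y[S(a)(1-\kappa\mathbf 1_{u\ne0})]$ subject to (1). The program is feasible: take a Nash equilibrium of the game without bribes, with $u=v=0$. For $\kappa=0$ the objective is $Q$. For $D=0$ and $\kappa=B/G$ it is $Q-C/G$.

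A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums. A generator $L_i$ on $A_i$ acts on functions of profiles by $(L_if)(a)=\sum_bL_i(a_i,b)f(b,a_{-i})$. Write $\rho_i(b)=-L_i(b,b)\ge0$.

**Lemma 2 (Duality).** *There are generators $L_1,\dots,L_n$ such that, with $\Gamma=\sum_jL_jx_j$, the following hold for every node $i$ at every profile $a$:*

$$S-\Gamma\le V,\qquad(1-\kappa)S-\Gamma-BL_iS\le V,\qquad S-\Gamma+D\rho_i(a_i)\le V.$$

*Proof.* Let $L_i(b,b')\ge0$ be optimal dual multipliers for (1), and choose the diagonal so that rows sum to zero. Strong duality gives, for every $(a,u,v)$,

$$S(a)-\Gamma(a)-\mathbf 1_{u\ne0}\big(\kappa S(a)+BL_uS(a)\big)+\mathbf 1_{v\ne0}D\rho_v(a_v)\le V.$$

Take $(u,v)=(0,0)$, $(i,0)$ and $(0,i)$. ∎

### 5.2 A Path from Silence

We use the following form of the matrix-forest theorem.

**Fact ([19, Proposition 1 and Theorem 3′]).** *For a generator $L$ on at most $K+1$ states, there are numbers $c_0=1$ and $c_1,\dots,c_K\ge0$, and stochastic matrices $J_0,\dots,J_K$, such that for all $\tau\ge0$,*

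$$(I-\tau L)^{-1}=\frac{\sum_kc_k\tau^kJ_k}{\sum_kc_k\tau^k}.$$

In particular, this inverse is stochastic. Let $\delta_0$ be the point mass on silence, as a row vector, and define the distributions

$$\mu_i(\tau)=\delta_0(I-\tau L_i)^{-1},\qquad\nu_i(\tau)=\delta_0(I-\tau L_i)^{-2}.$$

They describe node $i$'s chain after one and after two exponential times of mean $\tau$. With primes denoting derivatives in $\tau$, the definitions give

$$\tau\mu_iL_i=\mu_i-\delta_0,\qquad\tau\mu_i'=\tau\nu_iL_i=\nu_i-\mu_i.\tag{2}$$

Let $\mu$ be the product of the $\mu_j$, and let $\mu^i$ be that product with $\mu_i$ replaced by $\nu_i$. Define

$$s=\mathbb E_\mu S,\qquad d_i=s-\mathbb E_{\mu^i}S,\qquad t_i=\|\nu_i-\mu_i\|_{TV}.$$

These are continuous functions of $\tau$, and

$$s(0)=1,\qquad d_i(0)=0,\qquad d_i\le t_i,\qquad-\tau s'=\sum_id_i.\tag{3}$$

The last identity follows from (2) and the product rule.

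**Lemma 3 (Constraints along the path).** *For all $\tau\ge0$ and all $i$:*

- *(a) $\tau(s-V)\le P$;*
- *(b) $Bd_i\le P+\tau\big(V-(1-\kappa)(s-d_i)\big)$;*
- *(c) $D\,\dfrac{\tau\rho_i(0)}{1+\tau\rho_i(0)}\le P+\tau(V-s)$;*
- *(d) $t_i\le\tau\rho_i(0)$.*

*Proof.* Let $\pi$ be $\mu$ or $\mu^i$. By (2), each of its factors satisfies $\tau\pi_jL_j\le\pi_j$ coordinatewise. Payouts are nonnegative, so

$$\tau\,\mathbb E_\pi\Gamma\le\sum_j\mathbb E_\pi x_j\le P.$$

Multiply the inequalities of Lemma 2 by $\tau$. Averaging the first under $\mu$ gives (a). Averaging the second under $\mu^i$ gives (b), because $-\tau\mathbb E_{\mu^i}L_iS=d_i$ by (2).

The $0$-coordinate of $\mu_i(I-\tau L_i)=\delta_0$ shows that $\mu_i(0)\ge1/(1+\tau\rho_i(0))$. Averaging the third inequality under $\mu$, and using $\mathbb E_\mu\rho_i(a_i)\ge\mu_i(0)\rho_i(0)$, gives (c).

Stochastic matrices do not increase total variation distance. Hence $t_i\le\|\mu_i-\delta_0\|_{TV}=1-\mu_i(0)\le\tau\rho_i(0)$, which is (d). ∎

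From now on let $\varepsilon=P/B$. We show that each node can lower $s$ by at most $\varepsilon$ per unit of $\ln\tau$, until $s$ is close to $V$.

**Lemma 4.** *Let $\kappa=0$ and $V+2\varepsilon<1$. There is $\tau^*>0$ with $s(\tau^*)=V+2\varepsilon$ and*

$$1-V-2\varepsilon\le\sum_i\int_0^{\tau^*}\min(\varepsilon,t_i)\,\frac{d\tau}\tau.$$

*Proof.* By Lemma 3(a), $s\le V+P/\tau$. Since $s(0)=1$, there is a first time $\tau^*$ at which $s=V+2\varepsilon$.

Suppose $d_i=\varepsilon$ at some $\tau\in(0,\tau^*]$. Then $s-d_i>V$, and Lemma 3(b) gives $Bd_i<P$, a contradiction. Since $d_i(0)=0$, continuity implies $d_i<\varepsilon$ on $[0,\tau^*]$. Now integrate the last identity in (3). ∎

Next we show that a chain with few states moves at only a few time scales.

**Lemma 5.** *For a protocol of size $K$ and $\varepsilon\le1$,*

$$\int_0^\infty\min(\varepsilon,t_i)\,\frac{d\tau}\tau\le W(\varepsilon):=2K\varepsilon\Big(1+\ln\frac8\varepsilon\Big).$$

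*Proof.* Apply the Fact to $L_i$. Then $\mu_i=\sum_kp_k\,\delta_0J_k$, where $p_k\propto c_k\tau^k$. With $\bar k=\sum_kkp_k$, we have $\tau p_k'=p_k(k-\bar k)$. By (2) and the triangle inequality, for any $k^*$,

$$t_i\le\tfrac12\sum_kp_k|k-\bar k|\le\sum_kp_k|k-k^*|.$$

Put $\xi=\ln\tau$ and consider the upper envelope of the lines $\ln c_k+k\xi$ with $c_k>0$. It has at most $K$ breakpoints. If it has none, there is only one line and $t_i=0$.

Otherwise, let $h$ be the distance from $\xi$ to the nearest breakpoint, and let $k^*$ index a highest line at $\xi$. That line is highest throughout $[\xi-h,\xi+h]$, so $p_k\le e^{-|k-k^*|h}$. For $h\ge\ln2$ we obtain

$$t_i\le2\sum_{j\ge1}je^{-jh}=\frac{2e^{-h}}{(1-e^{-h})^2}\le8e^{-h}.$$

The bound $t_i\le8e^{-h}$ also holds for $h<\ln2$, since $t_i\le1$. Integrating on both sides of each breakpoint gives at most $2K\int_0^\infty\min(\varepsilon,8e^{-h})\,dh=W(\varepsilon)$. ∎

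### 5.3 Upper Bounds

The first bound does not depend on the number of messages.

**Theorem 2 (Limited deferral).** *Let $B\ge D\ge2\lambda n$. Against every sealed protocol, some $(B,D)$-adversary has an equilibrium with*

$$Q\ge1-\frac{\lambda n^2}B\Big(3+\ln\frac BD\Big).$$

*Proof.* Take $\kappa=0$, so that the optimal attack has $Q=V$. If $V\ge1-2\varepsilon$, we are done. Otherwise take $\tau^*$ from Lemma 4. As $s(\tau^*)>V$, Lemma 3(c) gives

$$\frac{\tau^*\rho_i(0)}{1+\tau^*\rho_i(0)}\le\frac PD\le\frac12.$$

Hence $\tau^*\rho_i(0)\le2P/D$, and Lemma 3(d) gives $t_i\le(2P/D)\,\tau/\tau^*$. Each integral in Lemma 4 is therefore at most $\varepsilon(1+\ln(2B/D))$. So

$$1-V\le2\varepsilon+n\varepsilon\big(1+\ln(2B/D)\big)\le n\varepsilon\big(3+\ln(B/D)\big).\qquad∎$$

**Corollary 1 (The ladder is optimal).** *Fix $q\in(0,1)$, and let $n\to\infty$ with $2\lambda n\le D=o(\lambda n^2)$. The supremum of $R_q(D)$ over sealed protocols is*

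$$(1+o(1))\,\frac{\lambda n^2}{1-q}\,\ln\frac{\lambda n^2}D,$$

*and ladder protocols attain this value asymptotically.*

*Proof.* Let $\Lambda=\ln(\sigma/D)$, which tends to infinity. When $B=\Theta(\sigma\Lambda)$, we have $\ln(B/D)=(1+o(1))\Lambda$. Theorem 2 then gives the upper bound.

For the lower bound, take any $B$ with $\sigma\Lambda\le B<\sigma(\Lambda-1)/(1-q)$. This range is nonempty once $\Lambda>1/q$. Apply Theorem 1 with $k=\lfloor K\sigma\Lambda/B\rfloor$. As $K\to\infty$, its bound tends to

$$1-\frac{\sigma\Lambda}B+\frac{\sigma-D}B<q.$$

A sufficiently fine ladder therefore has $R_q(D)\ge B$. ∎

**Theorem 3 (Limited messages).** *Let $B\ge\lambda n$. Against every sealed protocol of size $K$, some $(B,0)$-adversary has an equilibrium with*

$$Q\ge1-\frac{2K\lambda n^2}B\Big(4+\ln\frac B{\lambda n}\Big).$$

*Proof.* Take $\kappa=0$ and $D=0$. Either $1-V\le2\varepsilon$, or Lemmas 4 and 5 apply. In both cases,

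$$1-V\le2\varepsilon+nW(\varepsilon)\le2nK\varepsilon\big(4+\ln(1/\varepsilon)\big).\qquad∎$$

A large budget need not be a large expense, since the adversary may pay it only rarely.

**Theorem 4 (Expected cost).** *Every sealed protocol has price at most $e\lambda n^2$.*

*Proof.* Let $G=e\lambda n^2$, $D=0$, $B\ge P$ and $\kappa=B/G$. It suffices to show that $V>0$ for large $B$, since then $C<GQ$.

Suppose $V\le0$. Since $s-d_i=\mathbb E_{\mu^i}S\ge0$, Lemma 3(b) gives $d_i\le\varepsilon+(\tau/G)(s-d_i)$. Together with $d_i\le t_i$, this yields

$$d_i\le\frac{\tau s}{G+\tau}+\min(\varepsilon,t_i).$$

Substituting in (3),

$$s'+\frac{ns}{G+\tau}\ge-\frac1\tau\sum_i\min(\varepsilon,t_i).$$

Multiply by the increasing factor $(1+\tau/G)^n$, integrate, and apply Lemma 5 to obtain

$$s(\tau)\ge(1+\tau/G)^{-n}-nW(\varepsilon).$$

Lemma 3(a) gives $s(\tau)\le P/\tau$. At $\tau=G/(n-1)$, the two bounds imply

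$$\Big(1-\frac1n\Big)^n-nW(\varepsilon)\le\frac1e\Big(1-\frac1n\Big).$$

But $(1-1/n)^{n-1}>1/e$, and $W(\varepsilon)\to0$ as $B\to\infty$. This is a contradiction for large $B$. ∎

## 6 Harmonic Alerting Protocol

For a given size $K$, the ladder falls short of Theorem 3 by a logarithmic factor. It makes no use of the gain a node obtains by *joining* the highest level. We now let each such move raise the alert probability in proportion to the total gain it offers.

### 6.1 Protocol Description

Messages and payouts are those of the ladder. The *state* of a profile is $(m,j)$, where $m$ is the highest message and $j$ is the number of nodes that sent it. Order the states lexicographically. Those with $m<K$ are *open*:

$$(0,n)<(1,1)<\dots<(1,n)<(2,1)<\dots<(K-1,n).$$

Give each open state the weight

$$w(m,j)=\begin{cases}(n-j)P/(j+1),&j<n,\\ \sigma,&j=n.\end{cases}$$

Let $H_n=\sum_{k\le n}1/k$. Since $\sum_{j=1}^{n-1}\frac{n-j}{j+1}=(n+1)(H_n-1)-(n-1)$, the total weight is

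$$T_K=\lambda n(n-1)+(K-1)\,\lambda n(n+1)(H_n-1).$$

Define $S(a)$ as the total weight of open states at or above the state of $a$, divided by $T_K$. Then $S(\mathbf 0)=1$, and $S=0$ whenever someone sends $K$.

### 6.2 Equilibrium Analysis

**Theorem 5.** *In the harmonic protocol, every equilibrium against a $(B,0)$-adversary with $B<T_K$ raises the alert with probability one.*

*Proof.* Suppose $Q>0$. The lowest state $(m^*,j^*)$ with positive probability is then open. Put $\ell=m^*$ if $j^*<n$, and $\ell=m^*+1$ otherwise. Take $\varphi(b)=\max(b,\ell)$. Raising a message never lowers the state, so Lemma 1 applies. Each profile in the support is of one of three kinds.

1. Its state is $(\ell-1,n)$. Each deviator takes $P$ and moves the state to $(\ell,1)$.
2. Its state is $(\ell,j)$ with $j<n$ and $\ell<K$. Each of the $n-j$ lower nodes gains $P/(j+1)$ and moves the state to $(\ell,j+1)$. The other nodes' messages do not change.
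3. Its state is $(\ell,n)$, or $m>\ell$, or $m=\ell=K$. Then $\mathrm{gain}\ge0$ and $\mathrm{loss}=0$.

In the first two cases, $\mathrm{gain}=w$ and $\mathrm{loss}=w/T_K$, where $w>0$ is the weight of the current state. Let $E$ be the event that one of these two cases occurs. It includes the state $(m^*,j^*)$, so $\mathbb E[w\mathbf 1_E]>0$. Lemma 1 gives

$$\mathbb E[w\mathbf 1_E]\le\frac B{T_K}\,\mathbb E[w\mathbf 1_E],$$

which contradicts $B<T_K$. ∎

For example, with $n=100$ and one whisper ($K=2$), the threshold is about $5.27\,\lambda n(n-1)$.

**Corollary 2.** *Fix $q\in(0,1)$ and let $2\le K\le n^{O(1)}$. The supremum of $R_q(0)$ over sealed protocols of size $K$ is $\Theta(K\lambda n^2\log n)$.*

*Proof.* Theorem 5 gives the lower bound. Theorem 3 gives $R_q(0)=O(K\lambda n^2\log(nK))$ for every such protocol. ∎

## 7 Proportional Alerting Protocol

Finally, we show that the constant $e$ in Theorem 4 cannot be lowered.

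### 7.1 Protocol Description

Fix an integer $r\ge2$ and let $K=2r^2$. The messages are $0,\dots,K$. If anyone sends $K$, then $S=0$ and its senders split $P$ equally. Otherwise, with $z=\sum_ia_i$,

$$S(a)=(1-1/r)^z,\qquad x_i(a)=P\,a_i/z,$$

where $x_i=\lambda$ if $z=0$.

### 7.2 Equilibrium Analysis

Let $e_r=(1-1/r)^{-(r-1)}$. These numbers increase from $e_2=2$ to the limit $e$.

**Theorem 6.** *The proportional protocol has price at least $e_r\lambda n(n-1)$.*

*Proof.* Let $\varphi$ add one to any message below $K-1$, raise $K-1$ to $K$ with probability $1/r$, and fix $K$. Then $\mathrm{loss}_i(a)=S(a)/r$ for all $i$ and $a$. Lemma 1 with $D=0$ gives

$$r\,\mathbb E[\mathrm{gain}(a)]\le\mathbb E[\beta S(a)]\le C.$$

It remains to show that $r\cdot\mathrm{gain}(a)\ge e_r\sigma S(a)$ at every profile.

Under the proportional rule, a node never loses by adding one to its message, and these gains sum to

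$$P\Big(\frac{z+n}{z+1}-1\Big)=\frac\sigma{z+1}.$$

Let $f(z)=(z+1)(1-1/r)^z$. Comparing consecutive values shows that $f$ attains its maximum over the nonnegative integers, $r/e_r$, at $z=r-1$, and decreases afterwards. We consider three cases.

1. Some message is $K$. Then $\mathrm{gain}\ge0=S$.
2. All messages are below $K-1$. Then $r\cdot\mathrm{gain}=r\sigma S/f(z)\ge e_r\sigma S$.
3. The highest message is $K-1$. A node that moves to $K$ receives all of $P$, so each node's expected gain is at least $1/r$ of its proportional gain. Thus $r\cdot\mathrm{gain}\ge\sigma S/f(z)$. Since $z\ge2r^2-1$, we have $f(z)\le2r^2e^{-2r+1/r}\le8e^{-7/2}<1/e$. Hence $r\cdot\mathrm{gain}\ge e\sigma S$. ∎

**Corollary 3.** *The supremum of the price over sealed protocols lies between $e\lambda n(n-1)$ and $e\lambda n^2$.*

*Proof.* Combine Theorems 4 and 6, and let $r\to\infty$. ∎

## 8 Realizing Sealed Protocols

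We outline an implementation, without claiming a cryptographic security proof.

As in the hardware-based protocol of [1], each node enters its message into a trusted execution environment with which only that node can interact. The enclave posts a fixed-length ciphertext using its own randomness. We additionally need a decryption key shared among the enclaves, as in Ekiden [20]. Given a proof of publication for the commitment window, an enclave outputs only the attested alert bit. Its coin is derived from a shared secret and the round identifier, so repeated queries reveal nothing more. After a much longer proof of publication, it releases the messages. The alert thus takes a constant number of blockchain writes in sequence, and only the payouts are delayed.

The contract must raise the alert if a ciphertext or the attested bit is missing. Otherwise the adversary could pay for visible abstention. With this rule, and with a missing message counted as $0$ for payouts, abstention does not affect Theorems 1, 5 and 6. Executions with an abstention contribute nothing to $Q$, have zero loss, and have nonnegative gain. Each proof then applies to the remaining executions.

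## 9 Conclusion

The quadratic limit on bribery resistance depends on the adversary's ability to pay after the contract does. If she cannot defer payment, one whisper raises the required budget to order $\lambda n^2\log n$, and longer messages raise it without bound. The improvement shrinks logarithmically as she defers more, and disappears at $\lambda n(n-1)$. In expected cost, the best possible improvement is asymptotically a factor of $e$.

We have not determined the optimal resistance for $0<D<2\lambda n$, or the leading constant in Corollary 2. Our guarantees concern unilateral deviations and do not cover nodes that post collateral with the adversary or with one another.

## References

[1] M. Mouallem, L. Breidenbach, I. Eyal, A. Juels. Resilient Alerting Protocols for Blockchains. CCS 2026. arXiv:2602.10892.

[2] L. Breidenbach et al. Chainlink 2.0: Next Steps in the Evolution of Decentralized Oracle Networks. Whitepaper, 2021.

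[3] H. Chen, Y. Ke, X. Deng, I. Eyal. Prrr: Personal Random Rewards for Blockchain Reporting. IEEE S&P 2026.

[4] S. Lee, D.-H. Nguyen, D. Lee. (Im)possibility of Incentive Design for Challenge-based Blockchain Protocols. arXiv:2512.20864.

[5] M. Kelkar, A. Ganesh, A. Partap, J. Bonneau, S. M. Weinberg. Breaking Omertà: On Threshold Cryptography, Smart Collusion, and Whistleblowing. CCS 2025.

[6] E. Dal Bó. Bribing Voters. *American Journal of Political Science*, 2007.

[7] A. Braun, N. Haeusle. Collusion-Proof Decentralized Autonomous Organizations. Working paper, 2023.

[8] S. Breckenridge et al. B-Privacy: Defining and Enforcing Privacy in Weighted Voting. arXiv:2509.17871.

[9] S. Chassang, G. Padró i Miquel. Crime, Intimidation, and Whistleblowing: A Theory of Inference from Unverifiable Reports. *Review of Economic Studies*, 2019.

[10] D. Abreu, H. Matsushima. Virtual Implementation in Iteratively Undominated Strategies: Complete Information. *Econometrica*, 1992.

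[11] K. Basu. The Traveler's Dilemma: Paradoxes of Rationality in Game Theory. *American Economic Review*, 1994.

[12] D. Bergemann, B. Brooks, S. Morris. First-Price Auctions with General Information Structures: Implications for Bidding and Revenue. *Econometrica*, 2017.

[13] G. Tullock. Efficient Rent Seeking. In *Toward a Theory of the Rent-Seeking Society*, 1980.

[14] B. Brooks, S. Du. Optimal Auction Design with Common Values: An Informationally Robust Approach. *Econometrica*, 2021.

[15] D. Rahman, I. Obara. Mediated Partnerships. *Econometrica*, 2010.

[16] S. Hart, D. Schmeidler. Existence of Correlated Equilibria. *Mathematics of Operations Research*, 1989.

[17] R. Myerson. Dual Reduction and Elementary Games. *Games and Economic Behavior*, 1997.

[18] C. Mezzetti. Mechanism Design with Interdependent Valuations: Efficiency. *Econometrica*, 2004.

[19] P. Chebotarev, R. Agaev. Forest Matrices around the Laplacian Matrix. *Linear Algebra and its Applications*, 2002. arXiv:math/0508178.

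[20] R. Cheng et al. Ekiden: A Platform for Confidentiality-Preserving, Trustworthy, and Performant Smart Contracts. IEEE EuroS&P 2019.
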